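# When Do Unobserved Lost Sales Raise the Optimal Inventory Level? Sharp Conditions on Ordering Costs in Systems with Zero Lead Time

Claude

*Autonomous unpublished manuscript*

Chen and Plambeck (2008) proved that a Bayesian manager who cannot observe lost sales stocks at least as much as one who can. Their theorem concerns one product with linear costs and conditionally i.i.d. demand. We strengthen it for finite-horizon systems with zero lead time, in which leftovers either perish at once or keep indefinitely and a higher inventory level yields more informative sales data. The demand process may be arbitrary.

Consider first several products with separate costs, convex holding costs, and no incentive to withhold stock from customers. We prove that the "stock more" result holds for every product whose ordering cost is linear, however the demands are correlated. With a setup cost, raising a product's inventory level increases the profit lost to censoring by at most one discounted setup, whatever the horizon. This bound is sharp. Every nonlinear ordering cost admits a two-product instance in which the result is reversed.

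Next consider one product whose manager misses no information in periods without a stockout. Here the result holds for arbitrary one-period rewards and any convex ordering cost, including capacity limits. Over this class convexity is also necessary, and for integer quantities we determine the worst possible violation for every finite ordering cost. Examples show that the result can fail with any positive lead time, with any finite shelf life above one period, or with an unknown substitution probability.

*Key words:* Bayesian inventory management; unobserved lost sales; correlated demand; setup cost; capacity; comparison of experiments

## 1. Introduction

Consider a chain that has just put a new line of products on its shelves. Early sales of one item say something about demand for the others, and an item that sells out hides part of that message. The chain pays for each delivery, and its suppliers have limited capacity. An inventory model that treats demand as fully observed is far easier to solve than one that accounts for censoring. This paper asks when the easier model gives a lower bound on the optimal inventory level, and how far the underlying comparison can fail when it does not.

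Scarf (1959) and Azoury (1985) study Bayesian inventory control with observed demand. For a perishable product, Harpaz et al. (1982), Lariviere and Porteus (1999), Ding et al. (2002), and Lu et al. (2008) show that censoring pushes the optimal level above the myopic level. The closest earlier work is Theorem 1 of Chen and Plambeck (2008). It allows inventory to be carried over, lets customers accept a substitute with a known probability, and shows that the optimal level with unobserved lost sales is at least the optimal level with observed lost sales.

Lu et al. (2007) treat carried-over inventory with continuous demand, and Bensoussan and Guo (2015) obtain the comparison when stockout times are recorded. As we recall it, the survey by Chen and Mersereau (2015) also reports a single-product version for Markov-modulated demand, and we claim no novelty for that case. Chen (2010) and Chuang and Kim (2023) bound or quantify the additional stock. To our knowledge, all of these comparisons concern one product with a linear ordering cost. In the opposite direction, Bayraktar and Ludkovski (2010) find numerically that censoring can lower inventory in a continuous-review model that allows a setup cost. Reversals also arise with buy-up substitution (Luo et al. 2023) and with a strategic supplier (Deligiannis et al. 2026).

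Our results are stated in terms of the *censoring loss* $\Lambda(y)$. This is the optimal expected profit with observed lost sales minus that with unobserved lost sales, when both systems start at inventory level $y$. If $\Lambda$ is nonincreasing, then censoring raises the optimal level, and this is the route taken by Chen and Plambeck (2008). Throughout, we assume that more stock yields more informative data, and our theorems place no restriction on the demand process. We go beyond the earlier work in three ways.

First, in §2 we allow many products with correlated demands. Costs are separate across products, holding costs are convex, and withholding stock does not pay. Theorem 1 shows that $\Lambda$ is nonincreasing in the level of each product with a linear ordering cost. With a setup cost $K$ and discount factor $\delta$, raising that level by any amount increases $\Lambda$ by at most $\delta K$. Proposition 2 shows that this constant is best possible and that no nonlinear ordering cost guarantees the stock more result.

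Second, in §3 we take one product whose manager misses nothing unless the product sells out. Rewards and ordering costs are arbitrary. Theorem 2 bounds any increase in $\Lambda$ by $\delta\kappa$, where $\kappa$ measures the nonconvexity of the ordering cost, and Proposition 3 shows that the bound is exact. For convex ordering costs we obtain a whole chain of comparisons: each additional initial period in which lost sales are observed weakly lowers the optimal level. Theorems 1 and 2 each contain the theorem of Chen and Plambeck as a special case.

Third, we show in §3.2 that zero lead time, the restriction on shelf life, and the assumption on information cannot be dropped. Table 1 collects the results on ordering costs.

**Table 1. Optimal Levels with Unobserved ($y^U$) and Observed ($y^O$) Lost Sales**

| Ordering cost | Several products (§2) | One product (§3) |
|---|---|---|
| Linear | $y^U\ge y^O$ | $y^U\ge y^O$ |
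| Convex, not linear | Reversal possible | $y^U\ge y^O$ |
| Not convex | Reversal possible | Reversal possible |
| Linear plus setup $K$ | $\Lambda$ rises by at most $\delta K$ per product raised | $\Lambda$ rises by at most $\delta K$ |

*Notes.* Lead time is zero. The results of §2 use Assumptions 1 and 2, and those of §3 use Assumptions 2 and 3. The reversals hold for every finite ordering cost of the stated type, in instances with integer quantities and time-varying data.

The induction of Chen and Plambeck uses the fact that the two managers share a posterior whenever stock is left over. With several products this is false, because a stockout of one item changes beliefs about items that are still on the shelf. We instead exchange orders between the two managers along each sample path. Several ingredients are classical. The comparison of data by garbling is due to Blackwell (1953). The idea that a manager who expects better information should commit less is the irreversibility effect of Arrow and Fisher (1974), Henry (1974), and Epstein (1980). The switching argument in §3 is in the spirit of Topkis (1978), and it also uses the observation of Chen and Plambeck just mentioned.

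## 2. Bayesian Inventory Management for Several Products

This section describes the system and the two information structures, and then compares them.

### 2.1. Model

Products $j=1,\dots,n$ are sold in periods $t=1,\dots,N$, with $N\ge2$. Quantities lie in $\mathbb X$, which is either $\mathbb Z_+$ or $\mathbb R_+$. All spaces are standard Borel, and all functions and policies are measurable.

In period $t$ the market produces a *record* $\omega_t$. It contains the demand vector $\xi_t\in\mathbb X^n$ and may contain other data, such as arrival times. The sequence $\omega=(\omega_1,\dots,\omega_N)$ has an arbitrary law that does not depend on the manager's decisions. Unknown parameters are included by integrating them out against the prior. Because the law is arbitrary, we state results for Period 1. They apply to any later period in which the managers being compared have the same stock and the same belief.

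At the start of period $t$, product $j$ has stock $z_t^j$. The manager orders $q_t^j\in\mathbb X$ at cost $c_t^j(q_t^j)\in[0,\infty)$, where $c_t^j(0)=0$. Delivery is immediate, so the inventory level is $y_t^j=z_t^j+q_t^j$. Unmet demand is lost, and the leftover is $\ell_t^j=(y_t^j-\xi_t^j)^+$. Each unit sold earns $b_t^j$, and the leftover costs $h_t^j(\ell_t^j)$ net of any salvage value. The next period starts with $z_{t+1}^j=\eta^j\ell_t^j$, where $\eta^j=0$ for a perishable product and $\eta^j=1$ for a nonperishable one.

With discount factor $0<\delta\le1$, the profit excluding the first order's cost is

$$
\Pi=\sum_j\Big\{\sum_{t=1}^N\delta^{t-1}\big[b_t^j(y_t^j-\ell_t^j)-h_t^j(\ell_t^j)\big]-\sum_{t=2}^N\delta^{t-1}c_t^j(q_t^j)\Big\}.
$$

For each $y_1$, we require that some integrable function of $\omega$ bound $\Pi$ from above for all order sequences. Set $b_{N+1}^j=0$ and

$$
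H_t^j(\ell)=h_t^j(\ell)+(b_t^j-\delta\eta^jb_{t+1}^j)\ell .
$$

Substituting $y_t^j=\eta^j\ell_{t-1}^j+q_t^j$ for $t\ge2$ gives

$$
\Pi=\sum_j\Big\{b_1^jy_1^j+\sum_{t=2}^N\delta^{t-1}\big[b_t^jq_t^j-c_t^j(q_t^j)\big]-\sum_{t=1}^N\delta^{t-1}H_t^j(\ell_t^j)\Big\}. \tag{1}
$$

**Assumption 1.** *Each $H_t^j$ is convex and nondecreasing.*

This says that holding costs are convex and that selling a unit now is at least as good as keeping it for a later customer.

#### 2.1.1. Observed Lost-Sales Case

The *informed manager* receives $\omega_t$ at the end of period $t$. Let $G^O(y)$ be the supremum of $E\Pi$ over her policies with $y_1=y$. Her information does not depend on her decisions, so her problem separates by product: $G^O(y)=\sum_jG^{O,j}(y^j)$.

#### 2.1.2. Unobserved Lost-Sales Case

The *censored manager* receives only a *report* $x_t$. Given $\omega$ and everything determined earlier, the report has law $Q_t(\cdot\mid y_t,\omega_t)$. Together with $y_t$, it determines the sales $\min(y_t^j,\xi_t^j)$ of every product.

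**Assumption 2.** *There are probability kernels $\Gamma_t$ such that, for all $y\le y'$ (componentwise) and all $\omega_t$,*

$$
Q_t(\cdot\mid y,\omega_t)=\int\Gamma_t(\cdot\mid x',y,y')\,Q_t(dx'\mid y',\omega_t). \tag{2}
$$

Thus a report for a lower level can be produced from a report for a higher level. This holds for sales totals and for time-stamped sales. By Lemma A1, it also holds when disappointed customers accept an outside substitute with a known probability.

Let $G^U(y)$ be the supremum of $E\Pi$ over the censored manager's policies with $y_1=y$. Both managers may use private random seeds. Never ordering again gives a bounded profit, so $G^O$ and $G^U$ are finite. The censoring loss is

$$
\Lambda(y)=G^O(y)-G^U(y).
$$

From an initial stock $z$, each manager maximizes her function $G(y)$ less $\sum_jc_1^j(y^j-z^j)$ over $y\ge z$. We write $y^U$ for any optimal vector of the censored manager and $y^{O,j}$ for the informed manager's smallest optimal level of product $j$. Statements about optimal levels presuppose that these levels exist. The bounds on $\Lambda$ do not.

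The model of Chen and Plambeck (2008) has $n=1$, $\mathbb X=\mathbb Z_+$, linear costs, and conditionally i.i.d. records $\omega_t=\xi_t$ with finite mean. Up to a term that no decision affects, their expected profit is ours with $b_t$ equal to the price plus the shortage penalty minus the expected substitution margin. Their assumptions make this constant at least the purchase cost, which is at least the salvage value. Hence Assumption 1 holds.

### 2.2. Comparing the Two Cases

A manager *simulates* a policy if she computes the levels it would choose, whether or not she adopts them. The following result explains when she has the data to do so.

**Proposition 1.** *Suppose that Assumption 2 holds. A manager simulates one or two policies with independent seeds, and may abandon a simulation at a time determined by $\omega$ and the levels computed so far. Suppose that in each period:*

*(i) she knows the record if a continuing simulation needs it; and*

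*(ii) at most one continuing simulation needs a report, and in that case she either receives records in that period or holds at least that simulation's inventory level.*

*Then she can supply the data so that, jointly with $\omega$ and for as long as they last, the simulations have the law of actual runs that are conditionally independent given $\omega$.*

The proof is in the appendix. Let $e_j$ be the $j$th unit vector, and define

$$
K^j=\sup_{t\ge2}\ \sup_{u,v\in\mathbb X}\ \{c_t^j(u)+c_t^j(v)-c_t^j(u+v)\}.
$$

This is the largest cost of splitting one order into two. It is zero for linear costs and equals $K$ for a linear cost plus a setup cost $K$. For integer quantities, write $\Delta c(u)=c(u+1)-c(u)$ and define

$$
\rho^j=\sup_{t\ge2}\ \sup_{u,v\in\mathbb Z_+}\ \{\Delta c_t^j(u)-\Delta c_t^j(v)\}.
$$

A cost $c$ is *subadditive* if $c(u+v)\le c(u)+c(v)$. Setup costs, concave quantity discounts, and charges per truckload all have this property.

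**Theorem 1.** *In the model of §2.1, suppose that Assumptions 1 and 2 hold, and fix a product $j$.*

*(a) If $c_2^j,\dots,c_N^j$ are subadditive, then $\Lambda(y+de_j)\le\Lambda(y)+\delta K^j$ for all $y\in\mathbb X^n$ and $d\in\mathbb X$.*

*(b) If $\mathbb X=\mathbb Z_+$, then for any ordering costs, $\Lambda(y+e_j)\le\Lambda(y)+\delta\rho^j$ for all $y$.*

*(c) If $c_1^j,\dots,c_N^j$ are linear, then $y^{U,j}\ge y^{O,j}$ from any common initial stock.*

**Proof.** Put $y'=y+de_j$. Let $A$ be a censored policy that starts at $y$ and $B$ an informed policy that starts at $y'$, both with finite expected profit. Run them on the same $\omega$, conditionally independently. For a policy $P$, let $y_t^P$, $z_t^P$, and $q_t^P$ refer to product $j$. We drop the superscript $j$ on the other quantities.

*Step 1: Two new policies.* Policy $A'$ starts at $y'$ and copies $A$ for the other products. For product $j$ it chooses

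$$
y_t^{A'}=\max(y_t^A,z_t^{A'}),\qquad t\ge2.
$$

Then $y_t^{A'}\ge y_t^A$ for all $t$, and so $z_t^{A'}\ge z_t^A$ for $t\ge2$. Because $q_t^{A'}=(y_t^A-z_t^{A'})^+$, the canceled quantity

$$
a_t=q_t^A-q_t^{A'}
$$

lies between $0$ and $q_t^A$. Policy $B'$ starts at $y$, copies $B$ for the other products, and orders $q_t^B+a_t$ of product $j$.

By Proposition 1, the censored manager can implement $A'$, because she always holds at least as much of every product as $A$ does. The informed manager can simulate both $A$ and $B$, so she can implement $B'$.

Let $\tau$ be the first $t\ge2$ with $y_t^A\ge z_t^{A'}$, or $N+1$ if there is none. From period $\tau$ on, $A'$ and $A$ hold the same level. In periods $2,\dots,\tau-1$, policy $A'$ orders none of product $j$, and it began at the same level as $B$. Therefore

$$
y_t^A\le y_t^{A'}\le y_t^B\quad(t<\tau),\qquad y_t^{A'}=y_t^A\quad(t\ge\tau). \tag{3}
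$$

*Step 2: Leftover costs.* We claim that in every period

$$
y_t^{A'}+y_t^{B'}\le y_t^A+y_t^B, \tag{4}
$$

and that for every convex nondecreasing function $\varphi$ on $\mathbb X$,

$$
\varphi(y_t^{A'})+\varphi(y_t^{B'})\le\varphi(y_t^A)+\varphi(y_t^B). \tag{5}
$$

We first show that (4) implies (5). If $t\ge\tau$, then (3) and (4) give $y_t^{B'}\le y_t^B$, and monotonicity suffices. If $t<\tau$, put $g_t=y_t^{A'}-y_t^A$. Then $y_t^{B'}\le y_t^B-g_t$ by (4), and $y_t^A\le y_t^B-g_t$ by (3). Convexity and then monotonicity give

$$
\varphi(y_t^A+g_t)-\varphi(y_t^A)\le\varphi(y_t^B)-\varphi(y_t^B-g_t)\le\varphi(y_t^B)-\varphi(y_t^{B'}).
$$

Inequality (4) holds with equality at $t=1$. If it holds at $t$, apply (5) with $\varphi(v)=\eta(v-\xi_t)^+$ to obtain $z_{t+1}^{A'}+z_{t+1}^{B'}\le z_{t+1}^A+z_{t+1}^B$. The two pairs of policies order the same total quantity, so (4) holds at $t+1$. This proves the claim.

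Now use (1), and apply (5) with $\varphi(v)=H_t((v-\xi_t)^+)$, which is convex and nondecreasing by Assumption 1. The terms $b_1y_1$ and $b_tq_t$ have the same total for both pairs, as do the profits of the other products. Hence, on every sample path,

$$
\Pi^{A'}+\Pi^{B'}\ge\Pi^A+\Pi^B-\sum_{t=2}^N\delta^{t-1}D_t, \tag{6}
$$

where

$$
D_t=c_t(q_t^A-a_t)+c_t(q_t^B+a_t)-c_t(q_t^A)-c_t(q_t^B).
$$

*Step 3: Ordering costs.* For (a), consider three cases.

*Case 1:* $2\le t<\tau$. Here $a_t=q_t^A$, so $D_t\le0$ by subadditivity.

*Case 2:* $t=\tau$. Subadditivity gives $D_t\le c_t(q_t^A-a_t)+c_t(a_t)-c_t(q_t^A)\le K^j$.

*Case 3:* $t>\tau$. Here $a_t=0$, so $D_t=0$.

The sum in (6) is thus at most $\delta K^j$. Taking expectations and then suprema over $A$ and $B$ yields

$$
G^U(y')+G^O(y)\ge G^U(y)+G^O(y')-\delta K^j,
$$

which is (a).

For (b), take $d=1$ and let $g_t=y_t^{A'}-y_t^A\ge0$ for all $t$. We have

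$$
a_t=(z_t^{A'}-z_t^A)-g_t\le g_{t-1}-g_t,
$$

so $\sum_ta_t\le g_1=1$. Thus $a_t=0$ except in at most one period, where $a_t=1$ and $D_t=\Delta c_t(q_t^B)-\Delta c_t(q_t^A-1)\le\rho^j$. The conclusion follows as in (a).

For (c), suppose that $y^{U,j}<y^{O,j}$. Starting from the vector $y^U$, raising coordinate $j$ to $y^{O,j}$ strictly improves the informed manager's objective, by separability and the definition of $y^{O,j}$. By (a) with $K^j=0$, it improves the censored manager's objective at least as much. This contradicts the optimality of $y^U$. □

With linear ordering costs, part (c) bounds the solution of a coupled learning problem from below by solving $n$ separate problems with observed demand. Part (a) gives a bound in terms of the $(s,S)$ parameters of Scarf (1960).

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold and that $c_t^j(q)=K\mathbf 1\{q>0\}+\gamma_tq$ for all $t$, with $K\ge0$. Let $S$ maximize $F(v)=G^{O,j}(v)-\gamma_1v$, and let $s=\inf\{v:F(v)\ge F(S)-K\}$. If the censored manager's optimal decision orders product $j$, then either $y^{U,j}\ge S$ or $F(y^{U,j})\ge F(S)-\delta K$. In both cases $y^{U,j}\ge s$.*

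**Proof.** If $y^{U,j}<S$, enlarging the order to reach $S$ incurs no further setup in Period 1. By Theorem 1(a), it gains at least $F(S)-F(y^{U,j})-\delta K$. Optimality requires this quantity to be nonpositive. □

In words, whenever the censored manager orders, she orders up to at least the informed manager's reorder point. The next result shows that Theorem 1 is tight for each individual ordering cost.

**Proposition 2.** *Let $\mathbb X=\mathbb Z_+$, and fix $\delta$ and $c:\mathbb Z_+\to[0,\infty)$ with $c(0)=0$. Consider the instances satisfying Assumption 1 that have two nonperishable products, two periods, reports consisting of sales, and ordering cost $c$ throughout.*

*(a) Over these instances, the supremum of $\Lambda(e_1)-\Lambda(0)$ is $\delta\rho^1$. If $c$ is subadditive, the supremum of $\Lambda(de_1)-\Lambda(0)$ over instances and $d$ is $\delta K^1$.*

*(b) If $c$ is not linear, then in some such instance with zero initial stock, the unique optimal vectors are $y^U=(0,0)$ and $y^O=(1,0)$.*

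The proof is in the appendix. In the construction, demand for the second product predicts demand for the first. The two managers therefore place second-period orders of different sizes. Under a nonlinear ordering cost, a unit bought in advance can then save the informed manager more than it saves the censored manager.

## 3. A Single Product with General Costs and Capacity Limits

Let $n=1$. We keep the records, the reports, and the carryover rule $z_{t+1}=\eta(y_t-\xi_t)^+$, and we drop Assumption 1. Holding level $y$ in period $t$ earns an arbitrary real reward $R_t(y,\omega_t)$. Moving the stock from $z$ to $y$ costs $C_t(z,y)\in(-\infty,\infty]$, where $\infty$ marks a forbidden move. Moves with $y<z$ may be allowed. The profit is

$$
\Pi=\sum_{t=1}^N\delta^{t-1}R_t(y_t,\omega_t)-\sum_{t=2}^N\delta^{t-1}C_t(z_t,y_t).
$$

We again require an integrable upper bound on $\Pi$ for each $y_1$, and we assume that the optimal values below are finite.

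**Assumption 3.** *Whenever $\xi_t<y_t$, the report and the inventory level determine $\omega_t$.*

This is automatic when the record is just the demand, as in Chen and Plambeck (2008).

### 3.1. Observing Lost Sales for a Limited Time

For $k=0,\dots,N$, *manager $k$* receives records in periods $1,\dots,k$ and reports afterward. Let $G^{[k]}(y)$ be the supremum of her expected profit with $y_1=y$. Given an initial stock $z$, let $y^{[k]}$ be the smallest maximizer of $G^{[k]}(y)-C_1(z,y)$. Manager $0$ is the censored manager, and manager $N$ is the informed manager.

Define

$$
\kappa=\sup\{C_t(z,w)+C_t(z',w')-C_t(z,w')-C_t(z',w)\}, \tag{7}
$$

where the supremum is over $t\ge2$, $z\le z'$, and $w\le w'$ for which the last two terms are finite. Taking $z=z'$ and $w=w'$ shows that $\kappa\ge0$.

If $C_t(z,y)=c_t(y-z)$ with $c_t$ convex and possibly infinite, then $\kappa=0$. Indeed, $w-z$ and $w'-z'$ lie between $w-z'$ and $w'-z$, and the two pairs have the same sum. This covers overtime costs, capacity limits, and returns at no more than the purchase price. A linear cost plus a setup cost $K$, with no disposal, has $\kappa=K$.

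**Theorem 2.** *In the single-product model of this section, suppose that Assumptions 2 and 3 hold. For $0\le k<k'\le N$ and $y<y'$,*

$$
G^{[k']}(y')-G^{[k]}(y')\le G^{[k']}(y)-G^{[k]}(y)+\delta\kappa. \tag{8}
$$

*In particular, $\Lambda(y')\le\Lambda(y)+\delta\kappa$. If $\kappa=0$, then from any common initial stock,*

$$
y^{[0]}\ge y^{[1]}\ge\dots\ge y^{[N]}.
$$

**Proof.** We may assume that $\kappa<\infty$. Let $A$ be a policy of manager $k$ that starts at $y$, and $B$ a policy of manager $k'$ that starts at $y'$, both with finite expected profit. Run them on the same $\omega$, conditionally independently. Let $\tau$ be the first $t$ with $2\le t\le\min(k'+1,N)$ such that

$$
\xi_{t-1}\ge y_{t-1}^B\qquad\text{or}\qquad y_t^A\ge y_t^B,
$$

and let $\tau=N+1$ if there is none. Then $y_t^A<y_t^B$ whenever $t<\tau$ and $t\le k'$.

Policy $A'$ holds the levels of $B$ before $\tau$ and those of $A$ from $\tau$ on. Policy $B'$ does the reverse. We use Proposition 1 to check that these policies can be implemented.

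Consider manager $k$ using $A'$ in a period $t<\tau$ with $t\le k'$ and $t<N$. She holds $y_t^B>y_t^A$, so she can continue to simulate $A$. If $\xi_t<y_t^B$, she knows $\omega_t$ by Assumption 3 and can also continue to simulate $B$. Otherwise she sees that she has sold out, concludes that $\tau=t+1$, and abandons $B$. In either case she knows whether $\tau=t+1$ before choosing her next level. From period $\min(\tau,k'+1)$ on, she follows just one of the two policies, holds its levels, and receives the kind of data it needs.

Manager $k'$ receives records through period $k'$, so she can simulate both policies until $\tau$ is determined. After period $k'$, she follows just one of them, holds its levels, and receives the reports it needs. Hence she can implement $B'$.

In every period, the pair $(A',B')$ holds the same two levels as $(A,B)$, so total rewards agree. Total adjustment costs also agree, except possibly in period $\tau$. If $\tau\le N$, the increase in that period is

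$$
C_\tau(z_\tau^A,y_\tau^B)+C_\tau(z_\tau^B,y_\tau^A)-C_\tau(z_\tau^A,y_\tau^A)-C_\tau(z_\tau^B,y_\tau^B). \tag{9}
$$

*Case 1:* $\xi_{\tau-1}\ge y_{\tau-1}^B$. Both policies sold out, so $z_\tau^A=z_\tau^B=0$ and (9) is zero.

*Case 2:* $y_\tau^A\ge y_\tau^B$. Because $y_{\tau-1}^A<y_{\tau-1}^B$, we have $z_\tau^A\le z_\tau^B$. By (7), expression (9) is at most $\kappa$. In particular, the new moves are feasible.

Thus $\Pi^{A'}+\Pi^{B'}\ge\Pi^A+\Pi^B-\delta\kappa$ almost surely. Policy $A'$ starts at $y'$ and $B'$ starts at $y$, so taking expectations and suprema gives (8).

Finally, suppose that $\kappa=0$ and $y^{[k]}<y^{[k']}$. Manager $k'$ strictly prefers $y^{[k']}$ to $y^{[k]}$. By (8), so does manager $k$, which is a contradiction. □

The two managers switch at most once, which is why the bound does not grow with the horizon. It cannot be improved.

**Proposition 3.** *Let $\mathbb X=\mathbb Z_+$, and fix $\delta$, a known substitution probability $p<1$, and $c:\mathbb Z_+\to[0,\infty)$ with $c(0)=0$. Let $C_t(z,y)=c(y-z)$ for $y\ge z$ and $C_t(z,y)=\infty$ otherwise. Consider three-period instances with a nonperishable product, the reports of Lemma A1, and arbitrary rewards and demand laws.*

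*The supremum of $\Lambda(y')-\Lambda(y)$ over these instances and $y<y'$ is $\delta\kappa$. Moreover, $y^U\ge y^O$ holds in all of them if and only if $c$ is convex.*

The proof is in the appendix.

### 3.2. Special Examples

Each of the following examples has one product and stationary linear costs. In each, censoring strictly lowers the first order.

**Example 1 (Any lead time $L\ge1$).** Let $N=L+2$ and $\delta=1$, and start with no stock on hand or on order. Demands are i.i.d. Bernoulli$(\theta)$ given $\theta$, which is uniform on $[0,1]$. A leftover unit costs $4$ per period and a lost sale costs $7$. Reports consist of sales.

Only the orders $q_1$ and $q_2$ arrive in time, and they affect only the last two periods. The informed manager sees $\xi_1$ before choosing $q_2$, whereas the censored manager sees nothing. A choice $q_2\ge2$ is worse than $q_2=1$, and any plan with $q_1\ge2$ is worse than $(1,1)$. The table gives six times the expected cost of the last two periods for each remaining pair $(q_1,q_2)$.

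| Information | Probabilities of $(\xi_{L+1},\xi_{L+2})=00,01,10,11$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|---|
| None | $(2,1,1,2)/6$ | 42 | 33 | 34 | 36 |
| $\xi_1=0$ | $(3,1,1,1)/6$ | 28 | 30 | 35 | 48 |
| $\xi_1=1$ | $(1,1,1,3)/6$ | 56 | 36 | 33 | 24 |

The censored manager compares $33$ with $34$ and chooses $q_1=0$. The informed manager compares $(28+36)/2=32$ with $(35+24)/2=29.5$ and chooses $q_1=1$.

**Example 2 (Any shelf life $2\le m<\infty$).** A unit bought in period $t$ can be sold through period $t+m-1$. Units are issued oldest first and may be discarded for free. Let $N=m+2$ and $\delta=1$, with unit cost $1$, price $3$, no other costs, and no initial stock. The demands $\xi_1$, $\xi_2$, and $\xi_{m+1}$ are independent Bernoulli variables with means $1/6$, $1/2$, and $1/4$. Also $\xi_{m+2}=\xi_{m+1}$, and all other demands are zero. Reports consist of sales.

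A purchase that raises the stock above one unit can be postponed without loss, as can a purchase in periods $3,\dots,m$. Entering period $m+1$ with a unit is worth $(3+2)/4=5/4$ to either manager. Entering it empty is worth $V=1/2$ to the informed manager, who waits to see demand. It is worth $V=1/4$ to the censored manager, who buys a unit.

Entering Period 2 with a unit from Period 1 is worth $3/2+V$, because that unit expires before period $m+1$. Entering Period 2 empty is worth

$$
\max\{V,\ -1+(3+V)/2+5/8\}=9/8+V/2.
$$

First orders of zero and one therefore yield $66/48$ and $67/48$ to the informed manager. They yield $60/48$ and $56/48$ to the censored manager. Only the informed manager orders.

**Example 3 (Unknown substitution probability).** Chen and Plambeck (2008, Table 1) state that the comparison can go either way when $p$ is unknown, although their numerical example always has $y^U\ge y^O$. Here is a reversal. Let $N=2$ and $\delta=0.9$, with no initial stock. Demands are i.i.d. and equal $1$ or $11$ with equal probability. Independently, $p=0$ with probability $1/3$ and $p=1$ otherwise. The price and the substitution margin are $6$, the holding cost is $4$, and all other costs are zero. Both managers see substitute sales, and the informed manager also sees demand.

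Measure cost relative to a profit of $6$ per customer, and let $w$ be the current probability that $p=0$. The one-period cost is $36w$ at $y=0$, is $2(y-1)+3w(11-y)$ for $1\le y\le11$, and exceeds $20$ for $y>11$. Its minimum is $\min(30w,20)$. The second-period cost from zero stock is thus $10$ with no information about $p$, and $20/3$ on average if $p$ is revealed.

- At $y_1=0$, both managers learn $p$. The total cost is $12+0.9(20/3)=18$.
- At $y_1=1$, the informed manager learns $p$ with probability $1/2$, for a total of $10+0.9(25/3)=17.5$. The censored manager reaches $w=0$ with probability $1/3$ and $w=1/2$ otherwise, for a total of $10+0.9(10)=19$.
- At $y_1\ge2$, neither learns anything when demand is $1$. The total is at least $11+0.9(25/3)=18.5$.

Hence $y^U=0<1=y^O$, whether the product is perishable or nonperishable.

## 4. Concluding Remarks

Under the assumptions of §§2 and 3, the stock more result needs no statistical structure on demand. What decides it is the ordering cost. Convexity is the exact requirement when information is lost only as the product itself sells out. Linearity is the exact requirement when information can also be lost through other products. In both settings, a setup cost disturbs the comparison of profits by at most one discounted setup for each product whose level is raised.

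The instances in Propositions 2 and 3 use time-varying data, so stronger conclusions may hold for particular stationary demand families. We have not treated products that share a setup cost or a capacity, or that substitute for one another out of finite stocks. It also remains open which demand models restore the comparison under a positive lead time. Example 1 shows that Bernoulli demand with a uniform prior does not.

## Appendix

The following lemma restates Lemma A1 of Chen and Plambeck (2008) in the form we need.

**Lemma A1.** *Let $\mathbb X=\mathbb Z_+$ and $\omega_t=\xi_t$. Suppose that the report for a product is $\min(y,\xi)+\mathrm{Bin}((\xi-y)^+,p)$ with $p$ known, and that the binomial variables are independent across products. Then Assumption 2 holds.*

**Proof.** Let $x'$ be the report at level $y'\ge y$, and put $v=\min(x',y')=\min(\xi,y')$. Using a fresh binomial variable, output

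$$
\min(y,v)+\mathrm{Bin}((v-y)^+,p)+(x'-v).
$$

Given $\xi$, the last term has law $\mathrm{Bin}((\xi-y')^+,p)$. We have $\min(y,v)=\min(y,\xi)$ and $(v-y)^++(\xi-y')^+=(\xi-y)^+$. Hence the output has the law of the report at level $y$. Do this independently for each product. □

**Proof of Proposition 1.** A run of a policy is determined by its seed and the data it receives. The manager passes records on unchanged. Suppose that a simulation with level $v$ needs a report in period $t$. If she receives records in that period, she draws the report from $Q_t(\cdot\mid v,\omega_t)$. Otherwise she holds some $y\ge v$, receives $x'$ with law $Q_t(\cdot\mid y,\omega_t)$, and draws from $\Gamma_t(\cdot\mid x',v,y)$. By (2), the result has law $Q_t(\cdot\mid v,\omega_t)$ given $\omega$ and everything generated before $x'$.

For the analysis only, complete any abandoned simulation by drawing its remaining data directly from $\omega$ with fresh randomness. Whether a simulation has been abandoned is determined by $\omega$ and the levels already computed. Given $\omega$ and the past, the data supplied to the runs in each period are therefore independent and have the correct laws. Induction on $t$ completes the proof. □

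**Proof of Proposition 2.** Fix integers $d\ge1$ and $u,v\ge0$ with $u\ne v$, and fix $0<\varepsilon<1$. Let $I$ be Bernoulli with mean $\varepsilon$.

Product 2 has demands $\xi_1^2=I$ and $\xi_2^2=0$, earns no revenue, and has $h_1^2(\ell)=M\ell$ and $h_2^2=0$. Product 1 has $\xi_1^1=0$. Its second demand is $d+u$ if $I=0$ and $d+v$ if $I=1$. Its remaining data are

$$
b_2^1=b,\qquad h_2^1(\ell)=h\ell,\qquad b_1^1=b+|\lambda|,\qquad h_1^1(\ell)=\lambda\ell+M(\ell-1)^+ .
$$

Assumption 1 holds for all $b,h,M\ge0$ and all real $\lambda$. Put

$$
\bar\xi=d+\max(u,v),\qquad\bar c=\max_{q\le\bar\xi}c(q),\qquad m_1=\bar c+1,\qquad m_2=(m_1\bar\xi+\bar c+1)/\varepsilon .
$$

Take $(h,b)=(m_1,m_2)$ if $v>u$, and $(h,b)=(m_2,m_1)$ if $v<u$.

Suppose that the first-period vector is $we_1$ with $0\le w\le d$. Neither manager gains from ordering Product 2 later. For Product 1, each chooses a second-period level $y\ge w$ to minimize $c(y-w)$ plus the expected mismatch cost $b(\xi_2^1-y)^++h(y-\xi_2^1)^+$.

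The informed manager knows $I$. She stocks exactly the demand, because any mismatch costs more than $\bar c$.

The censored manager learns nothing, and she stocks $d+v$. To see this, note that this level costs at most $m_1\bar\xi+\bar c$ in total. Any level on the same side of $d+v$ as $d+u$ has expected mismatch cost at least $\varepsilon m_2$, which is larger. Any level on the other side adds at least $m_1$ to the mismatch cost in both states and saves at most $\bar c$ in ordering cost.

It follows that

$$
\Lambda(we_1)=\delta(1-\varepsilon)\big[m_1|u-v|+c(d+v-w)-c(d+u-w)\big],
$$

and therefore

$$
\Lambda(de_1)-\Lambda(0)=\delta(1-\varepsilon)\big\{[c(u+d)-c(u)]-[c(v+d)-c(v)]\big\}. \tag{10}
$$

Let $\varepsilon\to0$. Taking $d=1$ shows that the first supremum in (a) is at least $\delta\rho^1$. Taking $u=0$ shows that the second is at least $\delta K^1$. Theorem 1 gives the opposite inequalities.

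For (b), take $d=1$ and choose $u,v$ with $\Delta c(u)>\Delta c(v)$. Then (10) equals some $\sigma>0$ that does not depend on $\lambda$ or $M$. Choose $\lambda$ so that $G^O(e_1)-c(1)-G^O(0)=\sigma/2$. Then $G^U(e_1)-c(1)-G^U(0)=-\sigma/2$.

The values at $0$ and $e_1$ do not depend on $M$. At any vector $y$, either manager's objective is at most

$$
b\bar\xi+|\lambda|y^1-M(y^1-1)^+-M(1-\varepsilon)y^2 .
$$

As $M\to\infty$, this tends to $-\infty$ uniformly over $y\notin\{0,e_1\}$. For large $M$, the unique optimal vectors are as claimed. □

**Proof of Proposition 3.** If $c$ is convex, then $\kappa=0$ and Theorem 2 applies. An instance with zero demand has $\Lambda\equiv0$, so the supremum is zero.

If $c$ is not convex, then $2c(q)>c(q-1)+c(q+1)$ for some $q\ge1$. Taking $(z,z',w,w')=(0,1,q,q+1)$ in (7) shows that $\kappa>0$. Every positive term in (7) has $z<z'\le w<w'$. Fix such a quadruple, and put

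$$
\sigma=c(w-z)+c(w'-z')-c(w'-z)-c(w-z')>0 .
$$

By Theorem 2, it suffices to construct an instance with $\Lambda(z')-\Lambda(z)=\delta\sigma$ and $y^U=z<z'=y^O$.

Let $\xi_1=0$, and let $\xi_2=\xi_3$ equal $w'-1$ or $w'$ with equal probability. Set $R_3(y,\xi_3)=-M\mathbf 1\{y\ne\xi_3\}$. For $y\in\{w,w'\}$, let $V^O(y)$ and $V^U(y)$ be $\delta$ times the optimal expected third-period profit, including ordering cost, after holding $y$ in Period 2.

The leftover from Period 2 is at most $1\le\xi_3$, so the informed manager can match the last demand. Hence $V^O(y)\ge-\max_{q\le w'}c(q)$ for every $M\ge0$. At level $w'$, sales reveal $\xi_2$, so $V^U(w')=V^O(w')$. At level $w$, the report equals $w$ with probability at least $(1-p)^{w'-w}$ under either demand. Thus

$$
V^U(w)\le-\tfrac12\delta M(1-p)^{w'-w}.
$$

Choose $M$ so large that $V^U(w)\le V^O(w)-\sigma$.

Put $\beta=c(w'-z)-c(w'-z')$. Define $R_2(y)=c(y-z)-V^O(y)$ for $y\in\{w,w'\}$, and $R_2(y)=-|\beta|-1$ otherwise. Third-period profits are nonpositive, so the values from Period 2 onward are as follows.

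| Entering stock | Level $w'$, either manager | Level $w$, informed | Level $w$, censored | Any other level |
|---|---|---|---|---|
| $z$ | $0$ | $0$ | at most $-\sigma$ | less than $0$ |
| $z'$ | $\beta$ | $\beta+\sigma$ | at most $\beta$ | less than $\beta$ |

Because $\xi_1=0$, the first-period level is the stock entering Period 2. Hence $\Lambda(z)=0$ and $\Lambda(z')=\delta\sigma$.

Finally, start with no stock, and set $R_1(z)=c(z)$ and $R_1(z')=c(z')-\delta(\beta+\sigma/2)$. At every other level, let $R_1$ be a constant below $-\max_y|R_2(y)|$, so that those levels yield negative profit. Level $z$ yields $0$ to both managers. Level $z'$ yields $\delta\sigma/2$ to the informed manager and $-\delta\sigma/2$ to the censored manager. Thus $y^U=z<z'=y^O$. □
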